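\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\oZ}{\mathbb Z}
\newcommand{\oS}{\mathbb S}
\newcommand{\oE}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\area}{area}

\begin{document}

\title{On the asymptotics of grid search and of the integer hull\\ for a convex body}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the approximation of a convex body $K\subset\R^n$, $n\ge2$, by its rational points with denominator $r$. For the standard simplex, De Klerk, Laurent, Sun and Vera proved that minimizing a polynomial over these points has error $O(1/r^2)$. Here we treat curved boundaries. Suppose that $\partial K$ is $C^2$ with positive curvature and that the linear part of the polynomial is random, with a density. Given that the minimizer lies on $\partial K$, the error multiplied by $r^{2n/(n+1)}$ converges in distribution to the value of an integer program over a random lattice.

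The same method applies to the integer hull $\conv(rK\cap\oZ^n)$. For every convex body, smooth or not, we prove that its number of $j$-dimensional faces, divided by $r^{n(n-1)/(n+1)}$, converges to the affine surface area of $K$ times a positive constant depending only on $n$ and $j$. For the ball, B\'ar\'any and Larman had determined the order of magnitude. No averaging over $r$ or over the position of $K$ is needed. The proofs use Ratner's measure classification theorem and give no error terms.
\end{abstract}

\section{Introduction}

Let $K\subset\R^n$, $n\ge 2$, be a convex body and let $f$ be a polynomial. Grid search replaces the minimum $f_{\min,K}$ of $f$ over $K$ by its minimum $f_{\min,K(r)}$ over the finite set
$$K(r)=\{x\in K: rx\in\oZ^n\}.$$
We are interested in the error and in the integer hull,
$$E_r(f)=f_{\min,K(r)}-f_{\min,K},\qquad P_r=\conv(rK\cap\oZ^n).$$
For linear $f$, the number $rE_r(f)$ is the integrality gap over $rK$. The vertices of $P_r/r$ are the grid points that are the unique grid minimizer of some linear function. We write $N_j(P)$ for the number of $j$-dimensional faces of a polytope $P$, and we set
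$$\alpha=\frac{n(n-1)}{n+1},\qquad \beta=\frac{2n}{n+1}.$$

On the simplex, grid search is a polynomial-time approximation scheme for polynomials of fixed degree \cite{BK,KLP}. Its rate for a fixed polynomial was found by De Klerk, Laurent, Sun and Vera, who removed a rationality assumption made in \cite{KLS}.

\begin{theorem}[\cite{KLSV}]\label{thmsimplex}
Let $K=\{x\in\R^n_+:\sum_i x_i\le1\}$. For every polynomial $f$ there is a constant $C_f$ such that $E_r(f)\le C_f/r^2$ for all integers $r\ge1$.
\end{theorem}

Their proof rounds a minimizer inside the face that contains it, so that the first order term of $f$ vanishes. A curved boundary has no such face. The error then depends on how lattice points fall into thin caps of $rK$. The basic result on this question is due to B\'ar\'any and Larman, and to Balog and B\'ar\'any \cite{BB} in the plane.

\begin{theorem}[\cite{BL98}]\label{thmBL}
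Let $K$ be the unit ball and $0\le j\le n-1$. For large $r$, the ratio $N_j(P_r)/r^\alpha$ lies between two positive constants depending only on $n$.
\end{theorem}

This raises the question whether the ratio converges. In the plane, asymptotic formulas are known after averaging over the dilation (Balog and Deshouillers \cite{BD}, for the disc) or over translations (Huxley \cite{Hux}). For a randomly rotated and translated lattice, orders of magnitude are known in all dimensions, for the number of vertices \cite{BM} and, for smooth bodies, for the mean error of linear objectives \cite{NR}. See \cite{Bar} for a survey, and \cite{KM} for general bounds on integrality gaps of convex programs. We know of no earlier proof that the ratio converges without averaging.

In this paper we show that it converges, in every dimension and for every convex body. More precisely, Theorem~\ref{thmfaces} states that
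\begin{equation}\label{eqmain}
\lim_{r\to\infty}\frac{N_j(P_r)}{r^{\alpha}}=c_{n,j}\,\Omega(K)\qquad(0\le j\le n-1),
\end{equation}
where $\Omega(K)$ is the affine surface area and $0<c_{n,j}<\infty$. This is a deterministic counterpart of the formulas of Sch\"utt \cite{Sch} and Reitzner \cite{Rei} for random polytopes.

We also find the limit law of the error. If $\partial K$ is $C^2$ and $f$ is linear with a uniformly random unit gradient, then $r^\beta E_r(f)$ converges in distribution and in expectation to $\kappa^{1/(n+1)}\zeta_n$ (Theorem~\ref{thmlinear}). Here $\kappa$ is the Gauss curvature at the minimizer, and the law of $\zeta_n$ depends only on $n$. Theorem~\ref{thmpoly} gives the limit law at boundary minimizers for any polynomial with a random linear part, when the curvature is positive.

These results rest on Theorem~\ref{thmequi}: seen at the right scale from a typical point of positive curvature, the fixed grid looks like a random affine lattice. The rescaling that turns the boundary into a paraboloid is familiar from random polytopes \cite{CSY}. The use of Ratner's theorem on the space of affine lattices follows Elkies and McMullen \cite{EM}; see also Marklof and Str\"ombergsson \cite{MS}. The point specific to our problem is that sliding along a paraboloid is a unipotent motion \emph{without a fixed point}. This excludes all exceptional limit measures, so no arithmetic condition on $K$ or $r$ appears.

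\subsection*{Notation}

We set $m=n-1$ and write points of $\R^n$ as $(y,z)$ or $(Y,Z)$ in $\R^m\times\R$. The last coordinate is called the height. The unit ball is $B$ and the unit sphere is $\oS$. Both Lebesgue measure and surface measure on $\oS$ are denoted by $|\cdot|$. Faces are nonempty and of dimension less than $n$, and $\cN(F)$ is the cone of outer normals at a face $F$. Constants $C$ depend only on $n$, and constants $C_K$ only on $K$. The arrow $\Rightarrow$ denotes convergence in distribution.

From now on $r$ is a large real number. We also allow $\oZ^n$ to be replaced by an arbitrary translate $\oZ^n+b_r$ in the definitions of $K(r)$ and $P_r$. Our limits are therefore uniform over translations of the grid. Note that $P_r/r\to K$ in the Hausdorff metric.

\section{Preliminary results}

We first recall some facts on curvature; see \cite{Hug,Schn}. A point of $\partial K$ is \emph{normal} if, near it, $\partial K$ is the graph over a supporting hyperplane of a function $\frac12h^TWh+o(\|h\|^2)$. The curvature there is $\kappa=\det W$. By Alexandrov's theorem, almost every boundary point is normal.

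We call $u\in\oS$ \emph{regular} if it is the outer normal at a normal point with $\kappa>0$. This point $x(u)$ is then the only maximizer of $u^Tx$ over $K$, and $u$ is its only unit normal. We write $\kappa(u)$ for its curvature and $\cR$ for the Borel set of regular directions. The affine surface area is finite and satisfies \cite{Hug}
\begin{equation}\label{eqOmega}
\Omega(K)=\int_{\partial K}\kappa^{1/(n+1)}=\int_{\cR}\kappa(u)^{-n/(n+1)}\,du .
\end{equation}

Closed convex sets are given the Fell topology, which is separable and metrizable. If $L$ has interior points, then $L_i\to L$ means two things. Every compact subset of the interior of $L$ eventually lies in the interior of $L_i$, and every compact set disjoint from $L$ is eventually disjoint from $L_i$.

Let $X_0$ be the space of lattices of determinant one in $\R^n$, with its $SL_n(\R)$-invariant probability measure $\mu_0$. Let $X$ be the space of their translates, called affine lattices. It is the quotient of $\mathbf G=SL_n(\R)\ltimes\R^n$ by $SL_n(\oZ)\ltimes\oZ^n$. Its $\mathbf G$-invariant probability measure $\mu$ is obtained by translating a $\mu_0$-random lattice by a uniform point of a fundamental domain. The projection $X\to X_0$ is proper. We will use two known theorems.

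\begin{theorem}[Equidistribution of horospheres, see {\cite[Section 5]{MS}}]\label{thmhoro}
For $p\in\R^m$ and $w>0$ let $M_{w,p}(y,z)=(y/w,\,w^m(z-p^Ty))$. If $\chi\in L^1(\R^m)$ and $\Psi$ is bounded and continuous on $X_0$, then
$$\lim_{w\to\infty}\int\chi(p)\Psi(M_{w,p}\oZ^n)\,dp=\int\chi(p)\,dp\int\Psi\,d\mu_0 .$$
\end{theorem}

\begin{theorem}[Ratner \cite{Rat}]\label{thmratner}
Let $\mathbf U$ be a unipotent one-parameter subgroup of $\mathbf G$. Every ergodic $\mathbf U$-invariant probability measure on $X$ is the $\mathbf H$-invariant probability measure on a closed orbit of some closed connected subgroup $\mathbf H\supseteq\mathbf U$.
\end{theorem}

For a positive definite $m\times m$ matrix $A$ and $t\in\R^m$, define
$$\Pi_A=\{(Y,Z):Z\ge\tfrac12Y^TA^{-1}Y\},\qquad U_A(t)(Y,Z)=(Y-At,\;Z-t^TY+\tfrac12t^TAt).$$
One checks that $U_A(s)U_A(t)=U_A(s+t)$ and that $U_A(t)\in\mathbf G$ preserves the paraboloid $\Pi_A$.

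\begin{lemma}\label{lemrigid}
Let $\sigma$ be a probability measure on $X$ that projects to $\mu_0$ and is invariant under $U_A(t)$ for all $t$. Then $\sigma=\mu$.
\end{lemma}

\begin{proof}
We only use invariance under $\mathbf U=\{U_A(se_1):s\in\R\}$. This group is unipotent, since its matrices in the coordinates $(Z,Y,1)$ are triangular with unit diagonal. Its linear parts form a closed noncompact subgroup of $SL_n(\R)$, for which $\mu_0$ is ergodic by Moore's theorem \cite{Moo}. Hence almost every $\mathbf U$-ergodic component of $\sigma$ projects to $\mu_0$, and we may assume that $\sigma$ is ergodic.

Let $\mathbf H$ be given by Theorem~\ref{thmratner}, with Lie algebra $\mathfrak h\subseteq\mathfrak{sl}_n\ltimes\R^n$. The linear parts of $\mathbf H$ have an orbit of full measure in $X_0$, so $\mathfrak h$ projects onto $\mathfrak{sl}_n$. The subspace $\mathfrak h\cap\R^n$ is therefore invariant under $\mathfrak{sl}_n$, and it equals $\{0\}$ or $\R^n$.

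In the first case $\mathfrak h$ is the graph of a cocycle $\mathfrak{sl}_n\to\R^n$. By Whitehead's lemma this cocycle has the form $M\mapsto -Mx_0$, so $\mathbf H$ fixes the point $x_0$. This is impossible, because $U_A(e_1)$ changes the $Y$-coordinate of every point by $-Ae_1\ne0$. Thus $\mathbf H=\mathbf G$ and $\sigma=\mu$.
\end{proof}

\section{The grid near a boundary point}

For $p\in[-1,1]^m$ put $\rho=\rho(p)=\sqrt{1+\|p\|^2}$ and $u(p)=(p,-1)/\rho$, so that $du=\rho^{-n}dp$. The sphere is covered, with overlaps of measure zero, by $2n$ images of this chart under signed permutations of the coordinates. These permutations preserve $\oZ^n$. So, when proving a limit law for a random direction, we may assume that the direction lies in this chart.

Let $R$ be the set of those $p$ for which $u(p)$ is regular, and let $p\in R$. Near $x(p):=x(u(p))$, the body $K$ is the epigraph of a convex function $\phi$. At that point $\phi$ has a second order expansion with gradient $p$ and a positive definite Hessian, which we denote by $A(p)^{-1}$. By Legendre duality, the convex function
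$$\psi(p')=\max_{(y,z)\in K}\,(p'^Ty-z)$$
has a second order expansion at $p$ with Hessian $A(p)$. Moreover,
\begin{equation}\label{eqkappa}
x(p)=\big(\nabla\psi(p),\,p^T\nabla\psi(p)-\psi(p)\big),\qquad \kappa(u(p))^{-1}=\rho^{\,n+1}\det A(p).
\end{equation}

Set $w=r^{1/(n+1)}$ and $\delta=w^{-n}$, so that $\delta^2=r^{-\beta}$ and $\delta^m=r^{-\alpha}$. Define $T_{r,p}\in\mathbf G$ by
$$T_{r,p}(y,z)=\Big(w^{-1}\big(y-r\nabla\psi(p)\big),\;w^m\big(z-p^Ty+r\psi(p)\big)\Big).$$
Its linear part is $M_{w,p}$, and its inverse is given by
\begin{equation}\label{eqinv}
r^{-1}T_{r,p}^{-1}(Y,Z)=x(p)+(\delta Y,\;\delta p^TY+\delta^2Z).
\end{equation}
The rescaled body and grid are $K_{r,p}=T_{r,p}(rK)$ and $\Lambda_{r,p}=T_{r,p}(\oZ^n+b_r)\in X$.

\begin{lemma}\label{lemscale}
Let $p\in R$ and $t\in\R^m$. As $r\to\infty$ we have $K_{r,p}\to\Pi_{A(p)}$. Moreover, along those $r$ for which $p+\delta t\in R$, we have $T_{r,p+\delta t}T_{r,p}^{-1}\to U_{A(p)}(t)$.
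\end{lemma}

\begin{proof}
Put $y_0=\nabla\psi(p)$. By \eqref{eqinv}, inside any fixed bounded set and for large $r$, the set $K_{r,p}$ is given by
$$Z\ge\delta^{-2}\big(\phi(y_0+\delta Y)-\phi(y_0)-\delta p^TY\big).$$
The right side tends to $\frac12Y^TA(p)^{-1}Y$ locally uniformly. This proves the first claim.

Next let $\psi_r(t)=\delta^{-2}(\psi(p+\delta t)-\psi(p)-\delta t^Ty_0)$. Direct substitution gives
$$T_{r,p+\delta t}T_{r,p}^{-1}(Y,Z)=\big(Y-\nabla\psi_r(t),\;Z-t^TY+\psi_r(t)\big).$$
The convex functions $\psi_r$ converge pointwise to $\frac12t^TA(p)t$. Hence their subgradients at $t$ converge to $A(p)t$ \cite[Theorem 24.5]{Roc}, which proves the second claim.
\end{proof}

\begin{theorem}\label{thmequi}
Let $p$ be a random point of $R$ with a density. Let $\xi_r$ be random elements of a separable metric space, defined on the same probability space and converging almost surely to $\xi$. Then $(\xi_r,\Lambda_{r,p})\Rightarrow(\xi,\Lambda)$, where $\Lambda$ has law $\mu$ and is independent of $\xi$.
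\end{theorem}

\begin{proof}
Let $\eta$ and $\nu_r$ be the images of Lebesgue measure on $R$ under the maps $p\mapsto(p,A(p))$ and $p\mapsto(p,A(p),\Lambda_{r,p})$. By Theorem~\ref{thmhoro}, after projecting $X$ to $X_0$ the measures $\nu_r$ converge to $\eta\otimes\mu_0$. Since this projection is proper, every sequence $r\to\infty$ has a subsequence along which $\nu_r$ converges weakly. The limit $\nu$ projects to $\eta\otimes\mu_0$.

Fix $t\in\R^m$ and a compactly supported continuous function $\Psi(p,A,\Lambda)$. A change of variables gives
$$\int\Psi\,d\nu_r=\int_{R-\delta t}\Psi\big(p+\delta t,\;A(p+\delta t),\;T_{r,p+\delta t}T_{r,p}^{-1}\Lambda_{r,p}\big)\,dp,$$
where $T_{r,p}$ is defined by the same formula at all points of differentiability of $\psi$. Translation of measurable functions is continuous in measure. So the symmetric difference of $R$ and $R-\delta t$ has measure tending to zero, and $A(p+\delta t)\to A(p)$ in measure on $R$. Using Lemma~\ref{lemscale} and the uniform continuity of $\Psi$, we obtain
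$$\int\Psi\,d\nu_r=\int\Psi(p,A,U_A(t)\Lambda)\,d\nu_r+o(1).$$
Thus $\nu$ is invariant under $(p,A,\Lambda)\mapsto(p,A,U_A(t)\Lambda)$.

Disintegrate $\nu$ over $\eta$. For almost every $(p,A)$, the conditional measure on $X$ projects to $\mu_0$ and is invariant under $U_A(t)$ for all rational $t$, hence for all $t$. By Lemma~\ref{lemrigid} it equals $\mu$. We conclude that $\nu_r\to\eta\otimes\mu$. In particular, for bounded continuous $\Psi$ on $X$,
\begin{equation}\label{eqmix}
\int_R\chi(p)\Psi(\Lambda_{r,p})\,dp\to\int_R\chi(p)\,dp\int\Psi\,d\mu
\end{equation}
for all bounded continuous $\chi$, and then by approximation for all $\chi\in L^1(R)$.

Finally, let $\varphi$ be bounded and continuous, and take for $\chi$ the density of $p$ multiplied by $\oE[\varphi(\xi)\mid p]$. Then \eqref{eqmix} says that $\oE[\varphi(\xi)\Psi(\Lambda_{r,p})]\to\oE\varphi(\xi)\int\Psi\,d\mu$. Hence $(\xi,\Lambda_{r,p})\Rightarrow(\xi,\Lambda)$, and Slutsky's lemma lets us replace $\xi$ by $\xi_r$ on the left.
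\end{proof}

We will apply this theorem to the following functionals. Let $L$ be closed and convex, let $\Lambda\in X$, and put $P=\conv(L\cap\Lambda)$. Call the pair $(L,\Lambda)$ \emph{good} if
\begin{itemize}
\item $L\cap\Lambda$ has a unique lowest point $v$, and $v$ is interior to $L$;
\item the cone generated by $P-v$ is polyhedral and contains $e_n$ in its interior;
\item the faces of $P$ through $v$ are polytopes.
\end{itemize}
For a good pair, $\cN(v)$ is the cone over $\cC\times\{-1\}$, where $\cC=\cC(L,\Lambda)\subset\R^m$ is a polytope with $0$ in its interior. We define
$$\zeta(L,\Lambda)=\text{the height of }v,\qquad \Phi_j(L,\Lambda)=\frac1{|\cC|}\sum_{F\ni v,\ \dim F=j}\frac1{N_0(F)},$$
where $F$ runs over faces of $P$. For other pairs we set both numbers to zero.

\begin{lemma}\label{lemcont}
Fix $A$. For $\mu$-almost every $\Lambda$ the pair $(\Pi_A,\Lambda)$ is good and has the following property. If $L_i\to\Pi_A$ and $\Lambda_i\to\Lambda$, then $(L_i,\Lambda_i)$ is good for large $i$, and its $\zeta$, $\cC$ and $\Phi_j$ converge to those of $(\Pi_A,\Lambda)$.
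\end{lemma}

\begin{proof}
Almost every $\Lambda$ has no point on $\partial\Pi_A$ and no two points of equal height. The set $S=\Pi_A\cap\Lambda$ is nonempty, since $\Pi_A$ contains arbitrarily large balls. It has finitely many points below any given height, hence a unique lowest point $v$.

The large balls can be centred on the ray $v+\R_+e_n$. So there is a finite set $S_0\subset S$ such that the cone $\Gamma$ generated by $S_0-v$ has $e_n$ in its interior. The recession cone of $\Pi_A$ is $\R_+e_n$. We can therefore choose $s$ so large that $S_0\subset v+sB$ and that $\Pi_A$ is disjoint from the compact set
$$(v+s\oS)\setminus(v+\operatorname{int}\Gamma).$$

Write $\Lambda_i=g_i\Lambda$ with $g_i\to\mathrm{id}$ in $\mathbf G$, and put $L_i'=g_i^{-1}L_i$, so that $L_i'\to\Pi_A$. For large $i$, the set $L_i'$ is also disjoint from the displayed compact set, and $L_i'\cap\Lambda$ coincides with $S$ inside $v+sB$. By convexity, all points of $L_i'$ or $\Pi_A$ outside this ball lie in $v+\operatorname{int}\Gamma$. Such points do not enlarge the tangent cone at $v$, and they lie on no face through $v$.

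Consequently $\conv(L_i'\cap\Lambda)$ and $\conv S$ have the same tangent cone at $v$, and the same faces through $v$, as the polytope $\conv(S\cap(v+sB))$. The corresponding objects for $(L_i,\Lambda_i)$ are their images under $g_i$. Since $g_i\to\mathrm{id}$, all claims follow.
\end{proof}

The limiting quantities in our results are
\begin{equation}\label{eqconst}
\zeta_n=\zeta(\Pi_I,\Lambda),\qquad c_{n,j}=\oE\,\Phi_j(\Pi_I,\Lambda),\qquad\text{where $\Lambda$ has law $\mu$.}
\end{equation}
Clearly $0<\zeta_n<\infty$ almost surely, and $c_{n,j}>0$.

For general $A$, set $a=(\det A)^{1/(2n+2)}$. The map $(Y,Z)\mapsto(aA^{-1/2}Y,a^2Z)$ has determinant one, so it preserves $\mu$. It takes $\Pi_A$ to $\Pi_I$, multiplies heights by $a^2$, and replaces $\cC$ by $aA^{1/2}\cC$. Hence we have the equalities in distribution
\begin{equation}\label{eqlaw}
\zeta(\Pi_A,\Lambda)\overset{d}{=}(\det A)^{-1/(n+1)}\zeta_n,\qquad
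\Phi_j(\Pi_A,\Lambda)\overset{d}{=}(\det A)^{n/(n+1)}\Phi_j(\Pi_I,\Lambda).
\end{equation}

\section{The error in terms of the curvature at a global minimizer}

We begin with linear objectives. For $u\in\oS$, write $E_r(u)$ for the error of the function $x\mapsto-u^Tx$.

\begin{theorem}\label{thmlinear}
Let $K$ be a convex body.
\begin{itemize}
\item[(i)] Let $u$ be a random unit vector that has a density and is almost surely regular. Then
$$r^\beta E_r(u)\Rightarrow\kappa(u)^{1/(n+1)}\zeta_n,$$
with $\zeta_n$ independent of $u$.
\item[(ii)] If $\partial K$ is $C^2$, then almost every direction is regular, and for $0<\theta<(n+1)/2$ one has
$$\lim_{r\to\infty}r^{\beta\theta}\int_{\oS}E_r(u)^\theta\,du=\oE[\zeta_n^\theta]\int_{\oS}\kappa(u)^{\theta/(n+1)}\,du\in(0,\infty).$$
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $u=u(p)$. Apply Theorem~\ref{thmequi} with $\xi_r=(p,K_{r,p})$, which converges by Lemma~\ref{lemscale}. By Lemma~\ref{lemcont} and the continuous mapping theorem, the pair $(K_{r,p},\Lambda_{r,p})$ is good with probability tending to one, and its $\zeta$, $\cC$ and $\Phi_j$ converge in distribution, jointly with $p$, to those of $(\Pi_{A(p)},\Lambda)$. For a good pair, \eqref{eqinv} gives $r^\beta E_r(u)=\zeta(K_{r,p},\Lambda_{r,p})/\rho$. Now use \eqref{eqlaw} and \eqref{eqkappa}.

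(ii) The first claim is Sard's theorem for the Gauss map. In view of (i), it remains to prove the tail bound
\begin{equation}\label{eqtail}
|\{u\in\oS:r^\beta E_r(u)>t\}|\le C_K\,t^{-(n+1)/2}\qquad(t>0)
\end{equation}
for large $r$, since this gives uniform integrability.

There is $s_0>0$ such that every boundary point lies in a ball of radius $s_0$ contained in $K$. For large $r$ we have $E_r\le s_0$ on $\oS$. Suppose that $E_r(u)>s$, where $0<s\le s_0$. Then a cap of depth $rs$ in direction $u$, cut from a ball of radius $rs_0$, contains no point of $\oZ^n+b_r$. By the flatness theorem \cite{KL}, there is a nonzero $a\in\oZ^n$ such that $a^Tx$ varies by at most $C$ on this cap. The cap contains a segment of length $rs$ parallel to $u$ and an $m$-dimensional ball of radius $r\sqrt{s_0s}$ orthogonal to $u$. Therefore
$$\|a\|\le \frac{C_K}{rs},\qquad\|a-(a^Tu)u\|\le\frac{C_K}{r\sqrt s}.$$
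For given $a$, the second condition holds on a set of directions of measure at most $C_K(\|a\|r\sqrt s)^{-m}$. Summing over the vectors $a$ allowed by the first condition gives at most $C_K(rs)^{-1}(r\sqrt s)^{-m}=C_Kr^{-n}s^{-(n+1)/2}$. With $s=tr^{-\beta}$ this is \eqref{eqtail}.
\end{proof}

We now turn to polynomials, which need not be convex.

\begin{theorem}\label{thmpoly}
Assume that $\partial K$ is $C^2$ with positive curvature. Let $f$ be a polynomial, let $c\in\R^n$ be a random vector with a density, and put $f_c(x)=f(x)+c^Tx$. Almost surely $f_c$ has a unique minimizer $x^*$ in $K$, and $E_r(f_c)=O(1/r^2)$ if $x^*$ is an interior point. If the event $x^*\in\partial K$ has positive probability, then conditionally on it
$$r^\beta E_r(f_c)\Rightarrow\min\Big\{\nabla f_c(x^*)^Th+\tfrac12\bar h^T\nabla^2f(x^*)\bar h\ :\ h\in\Lambda,\ \ u^Th+\tfrac12\bar h^TW\bar h\le0\Big\}.$$
Here $u$ and $W$ are the outer unit normal and the second fundamental form at $x^*$, the vector $\bar h$ is the projection of $h$ onto $u^\perp$, and $\Lambda$ has law $\mu$ and is independent of $c$. The limit is almost surely positive and finite.
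\end{theorem}

\begin{proof}
The optimal value is a concave function of $c$, and each minimizer is a supergradient. So the minimizer is unique for almost every $c$. If it is interior, then the gradient vanishes there, and rounding to a nearest grid point costs $O(1/r^2)$, as in \cite{KLSV}.

If $x^*\in\partial K$, the KKT conditions give $\nabla f_c(x^*)=-\lambda u$ with $\lambda\ge0$. That is,
$$c=\Theta(u,\lambda):=-\nabla f(x(u))-\lambda u .$$
The map $\Theta:\oS\times\R\to\R^n$ is $C^1$, so it maps null sets to null sets. Hence $u$ has a density and $\lambda>0$ almost surely. By Sard's theorem, the derivative of $\Theta$ at $(u,\lambda)$ is almost surely invertible. This means that the form $\nabla^2f(x^*)+\lambda W$ is nonsingular on $u^\perp$. It is positive semidefinite at a minimizer, so it is positive definite. The second order sufficient conditions and uniqueness now give $\gamma_0>0$ with
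$$f_c(x)-f_c(x^*)\ge\gamma_0\|x-x^*\|^2\qquad(x\in K).$$
By Taylor's theorem, the left side differs from $\lambda u^T(x^*-x)\ge0$ by $O(\|x-x^*\|^2)$. So it is also at least a positive multiple of $u^T(x^*-x)$.

Let $u=u(p)$ and define $q_r(Y,Z)=\delta^{-2}\big(f_c(r^{-1}T_{r,p}^{-1}(Y,Z))-f_c(x^*)\big)$. Then $r^\beta E_r(f_c)$ is the minimum of $q_r$ over $K_{r,p}\cap\Lambda_{r,p}$. By \eqref{eqinv} and the last two estimates, there is $\gamma=\gamma(c)>0$ such that
\begin{equation}\label{eqcoer}
q_r(Y,Z)\ge\gamma(\|Y\|^2+|Z|)\quad\text{on }K_{r,p}.
\end{equation}
Moreover $q_r$ converges locally uniformly to
$$q(Y,Z)=\lambda Z/\rho+\tfrac12\hat Y^T\nabla^2f(x^*)\hat Y,\qquad \hat Y=(Y,p^TY)\in u^\perp .$$

Apply Theorem~\ref{thmequi} with $\xi_r=(c,\gamma,K_{r,p},q_r)$. On data satisfying \eqref{eqcoer}, the minimum is continuous at every limit for which $\Lambda$ has no point on $\partial\Pi_{A(p)}$. Indeed, one lattice point interior to the paraboloid bounds the minima from above, and then \eqref{eqcoer} confines the minimizers to a bounded set. This set contains finitely many lattice points, and the feasibility of each is stable. Hence $r^\beta E_r(f_c)$ converges in distribution to the minimum of $q$ over $\Pi_{A(p)}\cap\Lambda$. This minimum is positive by \eqref{eqcoer}, since almost surely $0\notin\Lambda$.

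Finally, the substitution $h=\hat Y-(Z/\rho)u$ has determinant one and so preserves $\mu$. Since $\hat Y^TW\hat Y=Y^TA(p)^{-1}Y/\rho$, it turns this minimum into the stated one.
\end{proof}

\section{The number of faces in terms of the affine surface area}

In this section $K$ is an arbitrary convex body. Theorem~\ref{thmequi} describes $P_r$ in most regular directions. To count faces, we must show that the remaining directions carry few of them. We will use the following known facts, in which a cap is the intersection of a body with a closed halfspace.

\begin{theorem}\label{thmcaps}
Let $L$ be a convex body, and let $L_\epsilon$ be the union of its caps of volume at most $\epsilon$.
\begin{itemize}
\item[(i)] {\rm(Sch\"utt and Werner \cite{SW})} As $\epsilon\to0$, the ratio $|L_\epsilon|/\epsilon^{2/(n+1)}$ tends to $\Omega(L)$ times a constant depending only on $n$.
\item[(ii)] {\rm(Economic cap covering \cite{BL88}, see also \cite{Bar})} For small $\epsilon$ there are at most $C|L_\epsilon|/\epsilon$ caps, each of volume at most $C\epsilon$, such that every cap of volume at most $\epsilon$ lies in one of them.
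\end{itemize}
\end{theorem}

Three lemmas precede the main result. The first is a weighted form of a bound of Andrews \cite{And} for vertices, which B\'ar\'any and Larman \cite{BL98} extended to all faces. The comparison of facet areas with primitive normals in its proof goes back to Andrews. For a vertex $v$ of a polytope, let $\omega_v=|\cN(v)\cap\oS|$, and let $d_v$ be the number of faces containing $v$.

\begin{lemma}\label{lemandrews}
Let $P$ be an $n$-dimensional polytope with vertices in some $\Lambda\in X$. Then
$$\sum_v d_v^{\,1+1/n}\,\omega_v^{-1/n}\le C\area(\partial P).$$
\end{lemma}

\begin{proof}
For a facet $G$, let $a_G$ be its primitive outer normal in the dual of the lattice $\Lambda-\Lambda$. A flag is a chain of faces $F_0\subset\dots\subset F_{m}$ with $\dim F_i=i$. Let $t_G$ be the number of flags with $F_m=G$.

Triangulate $G$ using its vertices. Each $m$-simplex has area at least $\|a_G\|/m!$. For every flag ending in $G$, the triangulation contains a chain of simplices $\Delta_0\subset\dots\subset\Delta_m$ with $\Delta_i\subseteq F_i$ and $\dim\Delta_i=i$. This chain determines the flag, and each $m$-simplex contains $n!$ chains. Hence
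\begin{equation}\label{eqflags}
t_G\|a_G\|\le C\area(G).
\end{equation}

For a face $F$, let $a(F)$ be a shortest vector among the $a_G$ with $G\supseteq F$. If $F$ is not a facet, then $\cN(F)$ is dissected into the cones $\R_+a(F)+\cN(F')$, where $F'\supset F$ has dimension $\dim F+1$ and $a(F)\notin\cN(F')$. Iterating, we dissect $\cN(v)$ into some number $k_v$ of simplicial cones. They correspond to distinct flags with $F_0=\{v\}$, and have generators $a(F_0),\dots,a(F_m)$.

Let $\sigma$ be one of these cones, and let $G$ be the facet in its flag. The generators of $\sigma$ have length at most $\|a_G\|$, and their determinant is a nonzero integer. So $\omega(\sigma):=|\sigma\cap\oS|\ge\|a_G\|^{-n}/m!$. By H\"older's inequality and \eqref{eqflags},
$$\sum_vk_v^{1+1/n}\omega_v^{-1/n}\le\sum_v\sum_{\sigma\subseteq\cN(v)}\omega(\sigma)^{-1/n}\le C\sum_Gt_G\|a_G\|\le C\area(\partial P).$$

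It remains to note that $d_v\le2^nk_v$. Indeed, for $F\ni v$ the sets $\sigma\cap\cN(F)$ are faces of the cones $\sigma$, and they cover $\cN(F)$. One of them has the dimension of $\cN(F)$, and it determines $F$.
\end{proof}

Another application of H\"older's inequality gives $\sum_vd_v\le C\area(\partial P)^{n/(n+1)}$. By John's theorem, a volume preserving linear map makes $\area(\partial P)\le C|P|^{m/n}$. We recover the bound of \cite{And,BL98}, which we use in the following form: every polytope $P$ with vertices in a translate of $\oZ^n$ satisfies
\begin{equation}\label{eqandrews}
\sum_{j=0}^{m}N_j(P)\le C\,|P+B|^{m/(n+1)}.
\end{equation}
If $\dim P<n$, first add suitable points $v+e_i$, for one vertex $v$, to obtain an $n$-dimensional iterated pyramid over $P$ inside $P+B$.

Let $\tau$ be the image under the Gauss map of the measure on $\partial K$ with density $\kappa^{1/(n+1)}$. It is a finite measure concentrated on $\cR$.

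\begin{lemma}\label{lemfew}
Let $\Sigma\subseteq\oS$ be compact, and let $M_r$ be the number of faces $F$ of $P_r$ with $\cN(F)\cap\Sigma\ne\emptyset$. Then $\limsup_{r\to\infty}r^{-\alpha}M_r\le C\tau(\Sigma)$.
\end{lemma}

\begin{proof}
Assume that $\Sigma\neq\emptyset$. Let $S_r$ be the union of these faces. Each of them is a face of $P_r'=\conv S_r$. Pass to a sequence along which the upper limit is attained and $S_r/r$ converges to a compact set $S$. Then $P_r'/r\to L:=\conv S\subseteq K$. Since $P_r/r\to K$, every point of $S$ is a boundary point of $K$ with an outer normal in $\Sigma$. If $L$ has no interior, then $M_r=o(r^\alpha)$ by \eqref{eqandrews}. So assume that $L$ is a convex body.

We first bound $\Omega(L)$. The curvature of $L$ vanishes at normal points that are not extreme, and the extreme points lie in $S\subseteq\partial K$. Almost every point of $\partial L\cap\partial K$ is normal for both bodies and is a density point of this intersection. At such a point the two second order expansions agree. Hence $\Omega(L)\le\tau(\Sigma)$.

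Fix a small $\epsilon>0$. Shrink $P_r'/r$ towards an interior point of $L$, by a factor tending to one, so that it lies in $L$. The volume of $L$ outside the shrunken polytope tends to zero. So, for large $r$, each of its faces lies in a cap of $L$ of volume at most $\epsilon$, and hence in one of the caps of Theorem~\ref{thmcaps}(ii).

The faces of $P_r'$ assigned in this way to one cap are faces of their convex hull. By \eqref{eqandrews}, for large $r$ there are at most $C(r^n\epsilon)^{m/(n+1)}$ of them. Summing over the caps gives
$$\limsup r^{-\alpha}M_r\le C|L_\epsilon|\,\epsilon^{-2/(n+1)}.$$
Let $\epsilon\to0$ and apply Theorem~\ref{thmcaps}(i).
\end{proof}

We now express a number of faces as an integral over objectives. Let $\cF_r$ be any family of faces of $P_r$. For almost every $u\in\oS$, the function $u^Tx$ has a unique maximizer $v$ in $P_r$, and we put
$$D_r(u)=\frac1{\omega_v}\sum_{F\in\cF_r,\ F\ni v}\frac1{N_0(F)} .$$
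Each face of $\cF_r$ thus spreads a unit mass over the normal cones of its vertices. In particular $\#\cF_r=\int_{\oS}D_r$.

\begin{lemma}\label{lemint}
The functions $r^{-\alpha}D_r$ are bounded in $L^{1+1/n}(\oS)$, and
$$\#\cF_r=\int_{\cR}D_r(u)\,du+o(r^\alpha).$$
\end{lemma}

\begin{proof}
We have $D_r\le d_v/\omega_v$ on $\cN(v)\cap\oS$. Lemma~\ref{lemandrews} gives
$$\int_{\oS}D_r^{1+1/n}\le C\area(\partial P_r)\le C_Kr^{m}.$$
Since $\alpha(1+1/n)=m$, the first claim follows.

Given $\epsilon>0$, choose a compact set $Q\subseteq\cR$ with $\tau(\oS\setminus Q)\le\epsilon$, and an open set $O\supseteq Q$ in $\oS$ with $|O\setminus Q|\le\epsilon$. We claim that there is an open set $O'\supseteq Q$ such that, for large $r$, every vertex $v$ of $P_r$ with $\cN(v)\cap O'\ne\emptyset$ satisfies $\cN(v)\cap\oS\subseteq O$. Otherwise a limit of points $v/r$ would be a point of $K$ with one unit normal in $Q$ and another outside $O$. This is impossible, since the directions in $Q$ are regular.

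If $F\in\cF_r$ and $\cN(F)$ meets $O'$, then the normal cones of all vertices of $F$ meet $O'$, so the whole mass of $F$ lies in $O$. The other faces are counted by Lemma~\ref{lemfew} with $\Sigma=\oS\setminus O'$. Therefore
$$\int_{\cR}D_r\le\#\cF_r\le\int_{\cR}D_r+\int_{O\setminus Q}D_r+(C\epsilon+o(1))r^\alpha .$$
By H\"older's inequality, the integral over $O\setminus Q$ is at most $C_K\epsilon^{1/(n+1)}r^\alpha$. As $\epsilon$ is arbitrary, the second claim follows.
\end{proof}

We are ready to prove \eqref{eqmain}.

\begin{theorem}\label{thmfaces}
Let $n\ge2$ and $0\le j\le n-1$. The constant $c_{n,j}$ in \eqref{eqconst} is positive and finite, and for every convex body $K\subset\R^n$ one has
$$\lim_{r\to\infty}r^{-n(n-1)/(n+1)}N_j(P_r)=c_{n,j}\,\Omega(K).$$
\end{theorem}

\begin{proof}
Let $\cF_r$ consist of all $j$-dimensional faces. If $|\cR|=0$, then both sides vanish, by Lemma~\ref{lemint} and \eqref{eqOmega}. Otherwise let $u$ be uniform in $\cR$, and work in the chart $u=u(p)$.

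As in the proof of Theorem~\ref{thmlinear}(i), the pair $(K_{r,p},\Lambda_{r,p})$ is good with probability tending to one, and its $\cC$ and $\Phi_j$ converge in distribution jointly with $p$. For a good pair, the lowest point is $T_{r,p}v$, where $v$ maximizes $u^Tx$ over $P_r$. Since $M_{w,p}^T(t,-1)=w^m(p+\delta t,-1)$, the cone $\cN(v)$ is generated by $(p+\delta\cC)\times\{-1\}$. The diameter of $\cC$ is bounded in probability, so
$$\omega_v=\int_{p+\delta\cC}\rho^{-n}=(1+o(1))\,r^{-\alpha}\rho(p)^{-n}|\cC|$$
in probability. Together with \eqref{eqlaw} and \eqref{eqkappa}, this gives
$$r^{-\alpha}D_r(u)\Rightarrow\kappa(u)^{-n/(n+1)}\,\Phi_j(\Pi_I,\Lambda),$$
with $\Lambda$ independent of $u$.

By Lemma~\ref{lemint} the left side is uniformly integrable. So the limit has finite mean, and the means converge. By \eqref{eqOmega}, this says that $r^{-\alpha}\int_{\cR}D_r\to c_{n,j}\Omega(K)<\infty$. The second part of Lemma~\ref{lemint} gives the stated limit, and the case $K=B$ shows that $c_{n,j}<\infty$.
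\end{proof}

The same argument extends to all dimensions a theorem of Petrov \cite{Pet} on strictly convex curves.

\begin{corollary}
For every convex body $K\subset\R^n$, the number of points of $K(r)$ that are extreme points of $K$ is $o(r^{n(n-1)/(n+1)})$. If $K$ is strictly convex, this bounds the number of all grid points on $\partial K$.
\end{corollary}

\begin{proof}
After multiplication by $r$, these points are vertices of $P_r$ on the boundary of $rK$. Let $\cF_r$ be the family of all such vertices. Then $D_r(u(p))=0$ whenever $(K_{r,p},\Lambda_{r,p})$ is good. So $r^{-\alpha}D_r\to0$ in measure on $\cR$, and Lemma~\ref{lemint} gives $\#\cF_r=o(r^\alpha)$.
\end{proof}

\section{Comparison of rates}

Table~\ref{tab} compares the rates, for integer $r$ and the unshifted grid. Since $1<\beta<2$, the typical rate at a curved boundary lies strictly between the Lipschitz rate $1/r$ and the rate $1/r^2$ of the simplex. The last row shows that the rate $r^{-\beta}$ does not hold for every objective.

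\begin{table}[h]
\centering
\caption{Rates of convergence of grid search}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.3}
\small
\begin{tabular}{|l|l|l|l|}\hline
Body & Objective & Error & Source\\ \hline
standard simplex & any polynomial & $O(r^{-2})$ & Thm.~\ref{thmsimplex}\\ \hline
$C^2$ boundary & linear, uniform direction & mean $\sim C_Kr^{-\beta}$ & Thm.~\ref{thmlinear}\\ \hline
$C^2$, $\kappa>0$ & random linear part, $x^*\in\partial K$ & order $r^{-\beta}$ in distribution & Thm.~\ref{thmpoly}\\ \hline
$sB$, $s$ irrational & $-x_1$ & $(rs-\lfloor rs\rfloor)/r$ & direct\\ \hline
\end{tabular}
\end{table}

The variable $\zeta_n$ can be estimated explicitly. The part of $\Pi_I$ below height $t$ has volume
$$V(t)=\frac{2\,(2\pi)^{m/2}}{(n+1)\,\Gamma(m/2+1)}\,t^{(n+1)/2}.$$
The number of points of $\Lambda$ in it has mean $V(t)$. By Siegel's mean value theorem \cite{Sie}, applied to differences of points, its second moment is $V(t)+V(t)^2$. Hence
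$$\frac{V(t)}{1+V(t)}\le\Pr(\zeta_n\le t)\le V(t).$$
In particular $\zeta_n/n\to1/(4\pi e)$ in probability as $n\to\infty$.

Theorem~\ref{thmfaces} replaces the two constants of Theorem~\ref{thmBL} by the single limit $c_{n,j}|\oS|$. For the disc, this limit must equal the average value $3.45\ldots$ computed in \cite{BD}. By \eqref{eqandrews} and dominated convergence, \eqref{eqmain} also holds for the expected number of faces in the randomized model of \cite{BM}. We have not evaluated $c_{n,j}$ in closed form for $n\ge3$, and our method gives no bound on the speed at which the limits are approached.

\end{document}
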